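# THE NUMBER OF FUNCTION VALUES NEEDED FOR CONSISTENT SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing of a Lipschitz map on $\mathbb R^n$ is consistent if its Jacobians accumulate only in Clarke's generalized Jacobian. We show that the number of function values per point needed by a consistent smoothing formula is of order $n^2$. One fixed formula with $4(n+1)^2$ values and no derivatives is consistent for every locally Lipschitz map that is semialgebraic or, more generally, definable in $\mathbb R_{\rm an,exp}$. Conversely, consider any formula that uses nearby nodes chosen independently of the function, depends continuously on the values, and turns Lipschitz functions into $C^1$ functions. It needs more than $n^2$ values to be consistent even for maxima of $n$ affine functions. The results are asymptotic and assume exact arithmetic. The formula makes the penalty function of Huyer and Neumaier exact for definable Lipschitz programs on a compact box, under a nonsmooth Mangasarian–Fromovitz condition.

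**Key words.** nonsmooth optimization, smoothing, gradient consistency, lower complexity bound, o-minimal structure, exact penalty function

**AMS subject classification.** 90C30, 90C56, 49J52

## 1. Introduction.

Nonsmooth programs are often solved by replacing the data with smooth approximations and letting a smoothing parameter tend to zero. To conclude that limits of stationary points are stationary, one needs *consistency*: the Jacobians of the approximations must approach Clarke's generalized Jacobian [6] (see the survey [5]). Consistent smoothings are known for convex composite and other specially structured functions [4, 5]. Convolution is consistent for all locally Lipschitz functions [9], but requires an $n$-dimensional integral. Smoothing each elementary operation separately is cheap, but for definable families it guarantees consistency only almost everywhere [16]. Definable Lipschitz maps have smooth approximations with controlled derivatives [13], but these are built from a stratification of the map.

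Huyer and Neumaier [10] proposed a penalty function that needs no Jacobian information and treats the smoothing parameter as a variable. For smooth data they showed that it has no spurious local minimizers. For nonsmooth data they left this open, and for their regularization recipes it can fail (section 8). What is missing is a consistent regularization computed from function values. This raises two questions. Can a bounded number of values per point suffice? If so, how many are needed?

Existing results on black-box smoothing do not answer these questions. Jordan et al. [11] excluded deterministic smoothings with dimension-free cost, and Kornowski [12] proved that the cost is exponential. Both require guarantees at a fixed accuracy, uniformly over all Lipschitz functions, whereas consistency is a limit property of each single function. Simplex gradients and discrete gradients [7, 2] use $O(n)$ values, but do not give a smoothing.

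We call a locally Lipschitz map *tame* if its restrictions to compact boxes are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [19]. This includes locally Lipschitz maps that are semialgebraic or subanalytic, or are composed of analytic functions, real powers, logarithms, $\max$ and $\min$. For smoothing formulas in the sense of Definition 2.1, whose nodes do not depend on the function, we prove that

- a single formula with $4(n+1)^2$ values is consistent for all tame maps, whatever their complexity and number of components;
- no formula with $n^2$ or fewer values is consistent for all maxima of $n$ affine functions;
- with the first formula, the penalty function of [10] is exact for tame programs on a compact box that satisfy a Mangasarian–Fromovitz condition.

Both bounds come from the fact that a point has $n$ coordinates. The position of the point relative to the kinks can spoil $n$ local affine models, but not $n+1$ suitably separated ones. Each model costs a multiple of $n$ values.

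Section 2 states the two bounds. Section 3 contains technical results on rapidly decreasing parameters. The formula is constructed in section 4 and proved consistent in section 5. The lower bound is proved in section 6. Section 7 treats the penalty function, and section 8 gives an example.

**Notation.** Norms are Euclidean norms and the associated operator norms. We write $\mathbf 1=(1,\dots,1)^T$, and $\lfloor x\rfloor$ is taken componentwise. The closed convex hull of the Jacobians $F'(y)$ with $\|y-x\|\le\delta$ is denoted by $\partial_\delta F(x)$. The generalized Jacobian is $\partial F(x)=\bigcap_{\delta>0}\partial_\delta F(x)$. We fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

## 2. Smoothing formulas.

DEFINITION 2.1. *A* smoothing formula with $N$ values *for maps $F:\mathbb R^n\to\mathbb R^m$ is a sequence of operators*
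$$S_kF(x)=\Phi_k\big(x,F(y_{k1}(x)),\dots,F(y_{kN}(x))\big),\qquad k=1,2,\dots,$$
*with the following properties.*

(F1) *The nodes satisfy $\|y_{ki}(x)-x\|\le\delta_k$, where $\delta_k\to0$.*

(F2) *$\Phi_k(x,\cdot)$ is continuous for every $x$.*

(F3) *$S_kF$ is continuously differentiable for every Lipschitz map $F$.*

*The formula is* consistent *for $F$ if $S_kF\to F$ uniformly on compact sets and*
$$\operatorname{dist}\big((S_kF)'(x_k),\partial F(x^*)\big)\to0\qquad\text{whenever }x_k\to x^*. \tag{2.1}$$

The functions $\Phi_k$ may be nonlinear, and the nodes may depend on $x$ in an arbitrary way.

THEOREM 2.2. *For all $n$ and $m$ there is a smoothing formula with $4(n+1)^2$ values that is consistent for every tame $F:\mathbb R^n\to\mathbb R^m$. Each $S_kF$ is of class $C^\infty$.*

THEOREM 2.3. *If a smoothing formula with $N$ values satisfies* (2.1) *for every maximum of $n$ affine functions on $\mathbb R^n$, then $N>n^2$.*

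Theorem 2.3 extends to $m>1$ by setting the other components to zero. Thus the least number of values that suffices for all tame maps lies between $n^2+1$ and $4(n+1)^2$.

*Remark.* These theorems count evaluations in exact arithmetic. The step sizes of our formula decrease very fast, and the index from which on it is accurate depends on $F$, so we do not propose it as a numerical method. We do not know whether a quadratic lower bound holds when nodes may depend on earlier values, or when gradients may be evaluated.

## 3. Separated parameters.

We use the standard facts on definable sets [18]: the monotonicity theorem, $C^2$ cell decomposition, uniform finiteness in families, and the dimension formula for fibers. A definable subset of $\mathbb R^p$ is *thin* if its dimension is less than $p$. The boundary of a definable set is thin.

DEFINITION 3.1. *A sequence $a^k\in(0,1)^p$ is* separated *if $a_1^k\to0$ and, for every definable $\alpha:(0,1)\to(0,\infty)$, we have $a^k_{i+1}<\alpha(a^k_i)$ for all $i<p$ and all large $k$.*

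Every definable function of one variable is bounded near $\infty$ by an iterate of $\exp$ [19]. Hence
$$a_1^k=2^{-k},\qquad 1/a^k_{i+1}=\exp_k(1/a^k_i) \tag{3.1}$$
is separated, where $\exp_k$ is the $k$th iterate. If only semialgebraic maps are of interest, all proofs hold with "definable" read as "semialgebraic", and the milder choice $a_i^k=2^{-k^{1+(i-1)/p}}$ suffices.

LEMMA 3.2. *Let $a^k$ be separated.*

(i) *If $Z\subset\mathbb R^p$ is thin, then $a^k\notin Z$ for large $k$.*

(ii) *If $i<p$ and $\psi:\mathbb R^i\to\mathbb R$ is definable and positive outside a thin set, then $a^k_{i+1}<\psi(a^k_1,\dots,a^k_i)$ for large $k$.*

(iii) *If $(a_i^k)^2\le b_i^k\le(a_i^k)^{1/2}$ for all $i$, then $b^k$ is separated.*

*Proof.* We claim that every thin $Z$ is disjoint from some set
$$\Omega=\{a\mid 0<a_1\le c,\ 0<a_{i+1}\le\alpha(a_i)\text{ for }i<p\},$$
where $c>0$ and $\alpha$ is definable and continuous on $(0,c]$ with $0<\alpha(t)\le t$. This implies (i).

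For $p=1$, the set $Z$ is finite. For $p>1$ and $a'\in\mathbb R^{p-1}$, let $\zeta(a')$ be the largest $t\in[0,1]$ such that $\{a'\}\times(0,t)$ misses $Z$. The function $\zeta$ is positive and continuous outside a thin set. By induction, it is so on a set $\Omega'\subset\mathbb R^{p-1}$ of the above form. The set $\{a'\in\Omega'\mid a_{p-1}\ge t\}$ is compact, so the minimum $\mu(t)$ of $\zeta$ on it is a positive definable function of $t$. (Put $\mu(t)=1$ if the set is empty.) Replacing $\alpha$ by $\min(\alpha,\mu/2)$ and decreasing $c$ to restore continuity proves the claim.

For (ii), apply the claim in $\mathbb R^{i+1}$ to the union of the graph of $\psi$ and the cylinder over $\{\psi\le0\}$. A point of $\Omega$ stays in $\Omega$ when its last coordinate is decreased towards zero, so it lies below the graph.

For (iii), we may assume that the given $\alpha$ is increasing near zero. For large $k$ we have $a_{i+1}<\alpha(a_i^2)^2$, and hence $b_{i+1}<\alpha(a_i^2)\le\alpha(b_i)$. ∎

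The next lemma says that $n$ parameters cannot spoil $n+1$ tests. Dimension counts of this kind are known for generic exact experiments [17]. Here they are made uniform over a sequence of shrinking tests.

LEMMA 3.3. *Split the coordinates of a separated sequence into disjoint blocks $v_0^k,\dots,v_n^k\in\mathbb R^d$ and a remainder $w^k$. Let $Q_j^k\subset\mathbb R^d$ be boxes whose points lie componentwise between the square and the square root of $v_j^k$. Let $E_j(z,w)\subset\mathbb R^d$, $j=0,\dots,n$, be definable families with $z\in\mathbb R^n$. Then for all large $k$ and every $z$, there is a $j$ such that $Q_j^k$ is either contained in $E_j(z,w^k)$ or disjoint from it.*

*Proof.* Otherwise, along a subsequence, there are points $z_k$ such that each $Q_j^k$ contains a boundary point $\tilde v_j^k$ of $E_j(z_k,w^k)$. Replacing each $v_j^k$ by $\tilde v_j^k$ gives a separated sequence by Lemma 3.2(iii). It lies in the definable set
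$$\{(v_0,\dots,v_n,w)\mid\text{for some }z,\ v_j\in\operatorname{bd}E_j(z,w)\text{ for all }j\}.$$
For fixed $w$ this set has dimension at most $n+(n+1)(d-1)<(n+1)d$. Thus it is thin, contrary to Lemma 3.2(i). ∎

## 4. The regularization formula.

Put $P=2n+2$. We name the coordinates of the sequence (3.1), in this order,
$$\omega_0,\dots,\omega_n\in\mathbb R^{n-1},\qquad d_1,\dots,d_P\in\mathbb R^n,\qquad \tau,\qquad r_0,\dots,r_{n+1},$$
and suppress the index $k$. Level $j\in\{0,\dots,n\}$ has the *shift* $h_j=r_j(\omega_j,1)\in\mathbb R^n$ and the *mesh* $\rho_j=\tau^6r_j$.

**A partition of unity.** We use a smooth version of the hat functions of the Freudenthal triangulation. With $x_0:=0$, put
$$b(x)=\prod_{0\le i<l\le n}\theta\big((n+1)|x_i-x_l|-n\big),\qquad \varphi_y(x)=\frac{b(x-y)}{\sum_{y'\in\mathbb Z^n}b(x-y')}\quad(y\in\mathbb Z^n).$$
The points $0,x_1,\dots,x_n$ leave a gap of length at least $1/(n+1)$ in $\mathbb R/\mathbb Z$. Cutting the circle there gives a $y$ with $b(x-y)=1$. Hence the $\varphi_y$ form a $C^\infty$ partition of unity, and $\sum_y\|\nabla\varphi_y\|$ is bounded.

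If $\varphi_y(x)>0$, the numbers $0,x_1-y_1,\dots,x_n-y_n$ differ pairwise by less than $1$. Therefore
$$y=\lfloor x+t\mathbf 1\rfloor\quad\text{for some }t\in[0,1). \tag{4.1}$$
All such $y$ lie on one lattice path with at most $n$ unit steps. We call $y$ *active* at $x$ on level $j$ if $\varphi_y(x/\rho_j)>0$.

**Local models.** To each level $j$ and each $y\in\mathbb Z^n$ we attach the nodes
$$z_i=h_j+\rho_j\Big(P\Big\lfloor\frac{y+i\mathbf 1}{P}\Big\rfloor+d_i\Big),\qquad i=1,\dots,P. \tag{4.2}$$
The lattices are staggered as in Ostrand's coverings [14], so that a unit step in $y$ changes exactly one of the $P$ nodes. We can write $z_i=\rho_jy+h_j+\rho_j(\kappa_i+d_i)$ with $\kappa_i\in\mathbb Z^n\cap[-P,P]^n$. Only finitely many patterns $(\kappa_i)$ occur.

For each pattern, minimize $\max_{i\le n+1}|\ell(\kappa_i+d_i)|$ over the scalar affine functions $\ell$ with $\|\nabla\ell\|=1$. The minimum is a semialgebraic function of the $d_i$ that is positive outside a thin set. By Lemma 3.2(ii), it exceeds $\tau$ for $k\ge k_0(n)$. Hence every affine map $\ell$ satisfies
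$$\|\ell'\|\le(\tau\rho_j)^{-1}\max_{i\le n+1}\|\ell(z_i)\|. \tag{4.3}$$
We assume $k\ge k_0(n)$ and put $S_k=S_{k_0}$ for smaller $k$.

Let $\ell_{jy}$ be the affine map that interpolates $F$ at $z_1,\dots,z_{n+1}$, and let $A_{jy}=\ell_{jy}'$. The remaining $n+1$ nodes test this model through
$$R_{jy}=\max_{i>n+1}\|F(z_i)-\ell_{jy}(z_i)\|,\qquad\gamma_{jy}=\theta\Big(\frac{R_{jy}}{\tau^2\rho_j}-1\Big).$$
One more value undoes the shift:
$$T_{jy}(x)=2\ell_{jy}(\rho_jy+h_j)-F(\rho_jy+2h_j)+A_{jy}(x-\rho_jy). \tag{4.4}$$
If $F$ is affine, then $T_{jy}=F$.

**Blending the levels.** For $\xi\in\mathbb R^m$ we use the logarithmic cutoff
$$\chi_j(\xi)=\theta\Big(2-\frac{\log(\|\xi\|/\rho_j)}{\log\tau}\Big),\qquad\chi_j(0)=1,\qquad\Psi_j(\xi)=\chi_j(\xi)\xi.$$
Then $\Psi_j(\xi)=\xi$ for $\|\xi\|\le\tau^2\rho_j$, and
$$\|\Psi_j\|\le\tau\rho_j,\qquad\|\Psi_j'-\chi_jI\|\le\max|\theta'|/|\log\tau|. \tag{4.5}$$
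We start with $G_{n+1}(x)=\sum_y\varphi_y(x/r_{n+1})F(r_{n+1}y)$ and define, for $j=n,\dots,0$,
$$G_j(x)=G_{j+1}(x)+\sum_y\varphi_y(x/\rho_j)\,\gamma_{jy}\,\Psi_j\big(T_{jy}(x)-G_{j+1}(x)\big). \tag{4.6}$$
Finally, $S_kF:=G_0$.

The sums are locally finite, and $\gamma_{jy}$ and the coefficients of $T_{jy}$ do not depend on $x$. Thus $S_kF$ is $C^\infty$ for every $F$. It depends continuously on the values used, and all nodes are within $O(r_0)$ of $x$.

By (4.1), each level uses at most $P+n$ nodes (4.2) and $n+1$ further nodes in (4.4). Together with the $n+1$ nodes of $G_{n+1}$, this gives
$$(n+1)(4n+3)+(n+1)=4(n+1)^2$$
values.

## 5. The consistency proof.

Let $F$ be tame and let $X$ be a compact box. We restrict $F$ to a box that contains the $2$-neighborhood of $X$ in the maximum norm. Constants $C$ depend only on $F$, $X$ and the dimensions.

We first show that a model that passes its test has an admissible slope.

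LEMMA 5.1. *For large $k$, if $y$ is active at $x\in X$ on level $j$ and $\gamma_{jy}>0$, then $\operatorname{dist}(A_{jy},\partial_{Cr_0}F(x))\le C\tau$.*

*Proof.* We may fix $j$ and the pattern $(\kappa_i)$. We apply Lemma 3.3 to the $n+1$ blocks $d_{n+2},\dots,d_P$, with $Q_i$ the cube of half-side $\tau$ around $d_i$.

For a point $z$, let $\ell$ interpolate $F$ at the points $z+\rho_j(\kappa_l+d_l)$, $l\le n+1$, and put
$$E_i=\{v\mid\|(F-\ell)(z+\rho_j(\kappa_i+v))\|\le2\tau^2\rho_j\}.$$
(Points where this expression is undefined are left out.) These sets depend definably on $z$ and on the coordinates outside the blocks.

Take $z=\rho_jy+h_j$. Since $\gamma_{jy}>0$, we have $d_i\in E_i$ for all $i>n+1$. Hence $Q_i\subset E_i$ for some $i$. This means that $\|F-\ell_{jy}\|\le2\tau^2\rho_j$ on an entire cube of side $2\tau\rho_j$. Integration along coordinate lines shows that each column of the mean of $F'-A_{jy}$ over this cube has norm at most $2\tau$. The mean of $F'$ lies in $\partial_{Cr_0}F(x)$. ∎

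Next we show that on some level $F$ is almost affine at the nodes. This is a uniform relative of the semismoothness of tame maps [3]. Put $M=(P+2)\sqrt n$.

LEMMA 5.2. *For large $k$ and every $x\in X$, there are a level $j$ and a matrix $A$ such that*
$$\|F(z)-F(x)-A(z-x)\|\le C\tau^4\rho_j \tag{5.1}$$
*for all $z$ within distance $M\rho_j$ of $x+h_j$ or of $x+2h_j$.*

*Proof.* The map $F$ is $C^2$ on a definable open set $U$ of full measure. For $\omega\in[-1,1]^{n-1}$ and $0<s<1$ with $x+s(\omega,1)\in U$, put
$$J(\omega,s)=F'(x+s(\omega,1)).$$
The entries of $J$ are bounded. On each coordinate line they are piecewise monotone, with a number of pieces bounded independently of $x$ and of the line. Hence the norm of each partial derivative of $J$ has integral at most $C$ along the corresponding lines.

Let $E(x,\tau)$ be the set of $(\omega,s)$ where $J$ is defined and
$$\|\partial J/\partial\omega_i\|\le\tau^{-2}\ \text{ for all }i,\qquad s\|\partial J/\partial s\|\le\tau^{10}. \tag{5.2}$$
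Consider a box in which $\omega$ ranges over a cube of half-side $\tau$ and $s$ over an interval $[\lambda s_1,s_1]$. Give it the probability measure proportional to $d\omega\,ds/s$. The two left-hand sides in (5.2) have means at most $C/\tau$ and $C/|\log\lambda|$. By Markov's inequality, (5.2) fails with probability at most
$$C\tau+C\tau^{-10}/|\log\lambda|.$$
Thus for each small $\tau$ there is a $\lambda\in(0,1)$ such that all these boxes meet $E(x,\tau)$, for all $x\in X$. The supremum $\lambda(\tau)$ of these $\lambda$ is definable, so $r_0<\lambda(\tau)$ for large $k$. Consequently each of the boxes
$$Q_j=\{(\omega,s)\mid\|\omega-\omega_j\|_\infty\le\tau,\ r_j^2\le s\le r_j^{1/2}\}$$
meets $E(x,\tau)$. Lemma 3.3, applied to the blocks $(\omega_j,r_j)$, gives a $j$ with $Q_j\subset E(x,\tau)$.

Put $A=J(\omega_j,r_j)$. Then $\|J(\omega_j,s)-A\|\le\tau^{10}|\log(s/r_j)|$ for $r_j^2\le s\le r_j^{1/2}$. We integrate along the ray, using Lipschitz continuity for $s\le r_j^2$. This gives
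$$\|F(x+ih_j)-F(x)-iAh_j\|\le C(\tau^{10}r_j+r_j^2)\le C\tau^4\rho_j,\qquad i=1,2.$$
A point within $M\rho_j$ of $x+ih_j$ has coordinates with $\|\omega-\omega_j\|\le C\tau^6$ and $r_j/2\le s\le3r_j$. By (5.2), $\|F'-A\|\le C\tau^4$ there, and (5.1) follows. ∎

*Proof of Theorem 2.2.* By (4.5) and (4.6),
$$\|G_i(x)-F(x)\|\le Cr_i\qquad(x\in X,\ 0\le i\le n+1). \tag{5.3}$$
In particular, $S_kF\to F$ uniformly on $X$.

Fix $x\in X$ and take $j$ and $A$ from Lemma 5.2. For active $y$, all nodes of level $j$ lie in the two balls of that lemma. By (4.3) and (5.1), $\|A_{jy}-A\|\le C\tau^3$, and $\ell_{jy}$ differs from $F(x)+A(\cdot-x)$ by at most $C\tau^3\rho_j$ on the first ball. Hence $\gamma_{jy}=1$ for large $k$. Since (4.4) reproduces affine maps, we also get $\|T_{jy}(x)-F(x)\|\le C\tau^3\rho_j$. Now (5.3) and $r_{j+1}\le\tau^4\rho_j$ give
$$\|T_{jy}(x)-G_{j+1}(x)\|<\tau^2\rho_j. \tag{5.4}$$

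We differentiate (4.6) on level $i$, writing $\xi_y=T_{iy}(x)-G_{i+1}(x)$. Only active $y$ contribute, because $\nabla\varphi_y$ vanishes where $\varphi_y$ does. By (4.5), the terms containing $\nabla\varphi_y$ sum to $O(\tau)$. Therefore
$$G_i'=G_{i+1}'+\sum_y\varphi_y\gamma_{iy}\Psi_i'(\xi_y)(A_{iy}-G_{i+1}')+O(\tau). \tag{5.5}$$

For $i=j$, (5.4) gives $\Psi_j'(\xi_y)=I$. The term $G_{j+1}'$ cancels, and $G_j'=\sum_y\varphi_yA_{jy}+O(\tau)$.

For $i<j$, suppose inductively that $\|G_{i+1}'\|\le C$, and put $\mu_y=\varphi_y\gamma_{iy}\chi_i(\xi_y)$. Then (4.5), (5.5) and Lemma 5.1 give
$$G_i'=\Big(1-\sum_y\mu_y\Big)G_{i+1}'+\sum_y\mu_yA_{iy}+O(1/|\log\tau|).$$
Apart from the error term, this is a convex combination of $G_{i+1}'$ and of slopes covered by Lemma 5.1. Descending from $j$ to $0$, we obtain
$$\operatorname{dist}\big((S_kF)'(x),\partial_{Cr_0}F(x)\big)\le C/|\log\tau|\qquad\text{for all }x\in X$$
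when $k$ is large. This implies (2.1). ∎

## 6. The lower bound.

Let $S_k$ be any smoothing formula with $N$ values and $m=1$. Nodes that move with $x$ might seem to carry derivative information. We first show that (F3) prevents the formula from using it.

LEMMA 6.1. *Fix $k$, and let $Y(x)$ be the set of nodes at $x$. For almost every $x$, any two Lipschitz functions $f,\tilde f$ that agree on $Y(x)$ satisfy $\nabla S_kf(x)=\nabla S_k\tilde f(x)$.*

*Proof.* Let $y(x)\in\mathbb R^{nN}$ be the list of nodes. For each ball $B$ in a countable base of $\mathbb R^{nN}$, almost every point of $y^{-1}(B)$ is a point of outer density one of that set. This is Lebesgue's density theorem applied to a measurable hull. Hence for almost every $x$ and every unit vector $e$, there are points $x_i\ne x$ with
$$x_i\to x,\qquad\frac{x_i-x}{\|x_i-x\|}\to e,\qquad y(x_i)\to y(x).$$

Put $D=\operatorname{dist}(\cdot,Y(x))$. After passing to a subsequence, each value of $D$ on $Y(x_l)$ is at most half of each positive value of $D$ on $Y(x_i)$, whenever $i<l$. So there is a piecewise linear $\eta:(0,\infty)\to[0,1]$ with $|\eta'(t)|\le2/t$ whose value at the positive numbers in $D(Y(x_i))$ is $0$ for even $i$ and $1$ for odd $i$.

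Since $|\tilde f-f|$ is bounded by a multiple of $D$, the function
$$\hat f=f+(\tilde f-f)\,\eta(D),$$
extended by $f$ on $Y(x)$, is Lipschitz. Now $S_k\hat f(x_i)$ equals $S_kf(x_i)$ for even $i$ and $S_k\tilde f(x_i)$ for odd $i$, and all three functions agree at $x$. By (F3) all three are differentiable, so they have the same derivative at $x$ in the direction $e$. ∎

For a matrix $A\in\mathbb R^{n\times n}$ with rows $a_j^T$ and for $b\in\mathbb R^n$, put
$$f_{A,b}(x)=\max_j(a_j^Tx+b_j),\qquad K(A)=\operatorname{conv}\{a_1,\dots,a_n\},$$
$$\operatorname{err}_k(A,b)=\sup_{\|x\|<1}\operatorname{dist}\big(\nabla S_kf_{A,b}(x),K(A)\big).$$
From now on we assume (2.1) for all $f_{A,b}$. Since $\partial f_{A,b}(x)\subset K(A)$, compactness gives $\operatorname{err}_k\to0$ pointwise. We need this convergence for parameters that vary with $k$.

LEMMA 6.2. *There are a point $c$ with $\|c\|<1$ and a residual set $\mathcal R\subset\mathbb R^{n\times n}$ of nonsingular matrices such that*
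$$\operatorname{err}_k(A_k,b_k)\to0\qquad\text{whenever }A_k\to A\in\mathcal R,\quad b_k\to-Ac.$$

*Proof.* The inequality $\operatorname{err}_k(A,b)\le\delta$ holds if and only if
$$S_kf_{A,b}(x')-S_kf_{A,b}(x)\le\max_ja_j^T(x'-x)+\delta\|x'-x\|$$
for all $x,x'$ in the open unit ball. By (F2), this is a closed condition on $(A,b)$.

For fixed $\delta>0$, the closed sets $\{\operatorname{err}_k\le\delta\text{ for all }k\ge l\}$, $l=1,2,\dots$, cover the parameter space. By Baire's theorem, the union of their interiors is dense. Intersecting these unions over $\delta=1,\frac12,\frac13,\dots$ gives a residual set. Along every sequence of parameters converging to a point of this set, $\operatorname{err}_k$ tends to zero.

For nonsingular $A$, the map $(A,c)\mapsto(A,-Ac)$ is a homeomorphism, so we obtain a residual set of pairs $(A,c)$. By the Kuratowski–Ulam theorem [15], its section at $c$ is residual for all $c$ in a residual set. ∎

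The remaining task is to place the kinks so that each affine piece receives only $n$ nodes. As in the theory of power diagrams [1], an optimal assignment does this. We need it with a margin that survives in the limit.

*Proof of Theorem 2.3.* Suppose that $N\le n^2$. Choose points $x_k\to c$ at which Lemma 6.1 holds for $S_k$. Enlarge the node set at $x_k$ to exactly $n^2$ distinct points $y_1,\dots,y_{n^2}$. They depend on $k$, and by (F1) we may assume that they tend to $c$. We pass to subsequences without changing notation.

*Step 1: choice of the slopes.* For every index set $G$ with $n$ elements, choose a unit vector $e_G^k$ orthogonal to all $y_i-y_l$ with $i,l\in G$. We may assume that $e_G^k\to e_G$.

For every cycle $i_1,\dots,i_s$ of distinct indices, with $2\le s\le n$ and $i_0=i_s$, put
$$\Lambda=\sum_{t=1}^s\|y_{i_t}-y_{i_{t-1}}\|.$$
We may assume that the vectors $(y_{i_t}-y_{i_{t-1}})/\Lambda$ converge to limits $\xi_t$. These are not all zero.

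Now choose $A\in\mathcal R$ with the following properties.

(a) $A+\mu E\in\mathcal R$ for every rational $\mu$ and every matrix $E$ whose rows are among the $\pm e_G^T$.

(b) $\sum_ta_{j_t}^T\xi_t\ne0$ for every cycle and all distinct $j_1,\dots,j_s$.

(c) The vector $\nu=A^{-1}\mathbf 1$ satisfies $\nu^Te_G\ne0$ for every $G$.

This is possible because each property holds on a residual set. By (b), there is a rational $\mu>0$ such that, for large $k$, all cycles and all distinct $j_t$,
$$\Big|\sum_ta_{j_t}^T(y_{i_t}-y_{i_{t-1}})\Big|\ge\mu\Lambda. \tag{6.1}$$

*Step 2: choice of the offsets.* Partition the indices into sets $G_1,\dots,G_n$ of $n$ elements each so that $\sum_j\sum_{i\in G_j}a_j^Ty_i$ is maximal. We may assume that the partition does not depend on $k$. Put $Y_j=\{y_i\mid i\in G_j\}$. If $i_t\in G_{j_t}$ for all $t$, a cyclic exchange of these nodes cannot increase the sum. Hence in this case (6.1) holds without the absolute value signs.

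Give the arc $(j,l)$ of the complete directed graph on $\{1,\dots,n\}$ the length
$$W_{jl}=\min_{y\in Y_j}\big((a_j-a_l)^T(y-c)-\mu\operatorname{dist}(y,Y_l)\big).$$
Consider a simple cycle $j_1,\dots,j_s$, and let $y_{i_t}\in Y_{j_t}$ attain the minimum for the arc $(j_t,j_{t+1})$. Since $\operatorname{dist}(y_{i_t},Y_{j_{t+1}})\le\|y_{i_t}-y_{i_{t+1}}\|$, the length of the cycle is at least
$$\sum_ta_{j_t}^T(y_{i_t}-y_{i_{t-1}})-\mu\Lambda\ge0.$$
Therefore the length $\pi_l$ of a shortest path from $1$ to $l$ is well defined, and $\pi_l-\pi_j\le W_{jl}$. Moreover $\pi_l\to0$, because all $W_{jl}\to0$. The affine functions $g_j(x)=a_j^T(x-c)+\pi_j$ thus satisfy
$$g_j(y)\ge g_l(y)+\mu\operatorname{dist}(y,Y_l)\qquad(y\in Y_j,\ l\ne j). \tag{6.2}$$

*Step 3: two functions with the same values.* By (c), we can choose signs so that $e_j^k=\pm e_{G_j}^k$ has a limit $e_j$ with $\nu^Te_j>0$. Let $E$ have the rows $e_j^T$. Pick $p_j\in Y_j$ and put
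$$f_k(x)=\max_jg_j(x),\qquad\tilde f_k(x)=\max_j\big(g_j(x)+\mu(e_j^k)^T(x-p_j)\big).$$
The term added to $g_j$ vanishes on $Y_j$, so it is at most $\mu\operatorname{dist}(x,Y_j)$. By (6.2), both $f_k$ and $\tilde f_k$ equal $g_j$ on $Y_j$. Lemma 6.1 gives
$$\nabla S_kf_k(x_k)=\nabla S_k\tilde f_k(x_k).$$

The parameters of $f_k$ tend to $(A,-Ac)$, and those of $\tilde f_k$ tend to $(A+\mu E,-(A+\mu E)c)$. By (a) and Lemma 6.2, the distances of the common gradient from $K(A)$ and from $K(A+\mu E)$ both tend to zero. But $\nu^Tp=1$ on $K(A)$, while
$$\nu^Tp\ge1+\mu\min_j\nu^Te_j>1\qquad\text{on }K(A+\mu E).$$
This is a contradiction. ∎

*Remark.* The same bounds hold for approximating a single subgradient. Suppose that a rule computes a vector continuously from $N$ values at nodes as in (F1), and that this vector satisfies (2.1) for all $f_{A,b}$. Then Lemma 6.1 is not needed, the closedness in Lemma 6.2 is immediate, and the proof gives $N>n^2$. Conversely, the Jacobian of (4.6) is such a rule with $4(n+1)^2$ values, valid for all tame maps.

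## 7. The exact penalty function.

We now consider
$$\min f(x)\quad\text{s.t.}\quad x\in[u,v],\quad F(x)=0, \tag{7.1}$$
where the box $[u,v]$ is compact and $H=(f,F):\mathbb R^n\to\mathbb R^{1+m}$ is tame. With the formula of section 4, put
$$H(x,\varepsilon)=S_kH(x)+\theta(2^{k+1}\varepsilon-1)\big(S_{k+1}H(x)-S_kH(x)\big)$$
for $2^{-k-1}\le\varepsilon\le2^{-k}$, and $H(x,0)=H(x)$. This map is $C^\infty$ for $\varepsilon>0$ and uses at most $8(n+1)^2$ values of $H$. By (5.3) and Theorem 2.2, there is an $L$ such that, for $x\in[u,v]$ and small $\varepsilon>0$,
$$\|H(x,\varepsilon)-H(x)\|\le L\varepsilon,\qquad\|H_\varepsilon(x,\varepsilon)\|\le L,\qquad\|H_x(x,\varepsilon)\|\le L. \tag{7.2}$$
Here subscripts denote partial derivatives.

Fix $w\in\mathbb R^m$ and $q>0$, and put $\Delta=\|F(x,\varepsilon)-\varepsilon w\|^2$. The penalty function of [10] is
$$f_\sigma(x,\varepsilon)=\begin{cases}f(x)&\text{if }\varepsilon=\Delta=0,\\[2pt] f(x,\varepsilon)+\dfrac1{2\varepsilon}\,\dfrac{\Delta}{1-q\Delta}+\sigma\beta(\varepsilon)&\text{if }\varepsilon>0,\ \Delta<1/q,\\[4pt] \infty&\text{otherwise.}\end{cases}$$
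We assume that $\beta$ is continuous with $\beta(0)=0$, and continuously differentiable with $\beta'\ge\beta_1>0$ for $\varepsilon>0$. Let $\mathcal N(x)$ be the normal cone of $[u,v]$. We use the Mangasarian–Fromovitz condition in the following form.

(MF) If $x\in[u,v]$, $\|F(x)\|\le q^{-1/2}$, $A\in\partial F(x)$ and $0\in A^T\lambda+\mathcal N(x)$, then $\lambda=0$.

THEOREM 7.1. *Assume* (MF). *If $\bar\varepsilon$ is small enough and $\sigma$ is large enough, then $f_\sigma$ has no Kuhn–Tucker point on $[u,v]\times[0,\bar\varepsilon]$ with $\varepsilon>0$. Its local minimizers with finite value are exactly the points $(x^*,0)$ for which $x^*$ is a local minimizer of* (7.1).

*Proof.* There are $c_0,\bar\varepsilon>0$ such that
$$\operatorname{dist}\big(-F_x(x,\varepsilon)^T\lambda,\mathcal N(x)\big)\ge c_0\|\lambda\|\quad\text{for all }\lambda, \tag{7.3}$$
whenever $x\in[u,v]$, $0<\varepsilon\le\bar\varepsilon$ and $\Delta<1/q$. Otherwise we could pass to a limit with $\varepsilon\to0$ and $\|\lambda\|=1$, and (2.1) would contradict (MF).

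Put $\lambda=(F(x,\varepsilon)-\varepsilon w)/(\varepsilon(1-q\Delta)^2)$, so that $\nabla_xf_\sigma=\nabla_xf+F_x^T\lambda$. Suppose that
$$\operatorname{dist}(-\nabla_xf_\sigma,\mathcal N(x))\le1. \tag{7.4}$$
Then (7.2) and (7.3) give $\|\lambda\|\le(L+1)/c_0$. Hence, for all $\sigma$ above a fixed threshold,
$$\frac{\partial f_\sigma}{\partial\varepsilon}=f_\varepsilon+\lambda^T(F_\varepsilon-w)-\tfrac12(1-q\Delta)^3\|\lambda\|^2+\sigma\beta'(\varepsilon)>0. \tag{7.5}$$
A Kuhn–Tucker point with $\varepsilon>0$ would satisfy (7.4) and violate (7.5). Thus a local minimizer with finite value has the form $(x^*,0)$, and $x^*$ is then a local minimizer of (7.1).

Conversely, let $x^*$ minimize $f$ over the feasible points in the closed ball $B$ of radius $\delta\le1$ around $x^*$. Suppose that $(x^*,0)$ is not a local minimizer of $f_\sigma$. Then for every small $\varepsilon'>0$, the lower semicontinuous function
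$$f_\sigma(x,\varepsilon)+\max(0,\|x-x^*\|-\delta/2)^2$$
has a minimum less than $f(x^*)$ on $(B\cap[u,v])\times[0,\varepsilon']$. Any minimizer has $\varepsilon>0$.

As $\varepsilon'\to0$, the minimizers accumulate only at feasible points within $\delta/2$ of $x^*$. So eventually their $x$ lies in the interior of $B$. The added term has a gradient of norm at most $1$. Hence these minimizers satisfy (7.4) and $\partial f_\sigma/\partial\varepsilon\le0$, contrary to (7.5). ∎

For smooth data this is the result of [10]. General conditions under which the global minimizers of such penalty functions are exact are given in [8].

## 8. An example.

Theorem 7.1 can fail for a regularization that is not consistent. Take $f=0$, $[u,v]=[-2,2]$, $w=0$, $q<1$, and
$$F(x)=x+\tfrac{15}2\big(2\max(x-1,0)-\max(2x-2,0)\big).$$
Then $F(x)=x$, so (MF) holds and the only solution is $x=0$.

The recipe of [10, Table 1] with unit scaling constants replaces $\max(z,0)$ by $\varepsilon\log(1+e^{z/\varepsilon})$. This gives
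$$F_x(1+\varepsilon s,\varepsilon)=1+15\Big(\frac1{1+e^{-s}}-\frac1{1+e^{-2s}}\Big).$$
The value is $-1$ at $s=\log2$ and positive at $s=3$. For $\log2\le s\le3$ we have $F(1+\varepsilon s,\varepsilon)=1+O(\varepsilon)$.

Fix a small $\varepsilon_1$ and minimize $f_\sigma$ over $\log2\le s\le3$, $0<\varepsilon\le\varepsilon_1$. The minimum exists because $f_\sigma\to\infty$ as $\varepsilon\to0$. The signs of $F_x$ exclude the endpoints in $s$, and for large $\sigma$ the term $\sigma\beta(\varepsilon)$ excludes $\varepsilon=\varepsilon_1$. Thus for every large $\sigma$ there is a local minimizer with $\varepsilon>0$ near the infeasible point $x=1$.

The formula of section 4 sees only the values of $F$, and by Theorem 7.1 it produces no such minimizer.

## REFERENCES

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov, *Minkowski-type theorems and least-squares clustering*, Algorithmica, 20 (1998), pp. 61–76.

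[2] A. M. Bagirov, B. Karasözen, and M. Sezer, *Discrete gradient method: Derivative-free method for nonsmooth optimization*, J. Optim. Theory Appl., 137 (2008), pp. 317–334.

[3] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[4] J. V. Burke and T. Hoheisel, *Epi-convergent smoothing with applications to convex composite functions*, SIAM J. Optim., 23 (2013), pp. 1457–1479.

[5] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] A. L. Custódio, J. E. Dennis, Jr., and L. N. Vicente, *Using simplex gradients of nonsmooth functions in direct search methods*, IMA J. Numer. Anal., 28 (2008), pp. 770–784.

[8] M. V. Dolgopolik, *Smooth exact penalty functions: A general approach*, Optim. Lett., 10 (2016), pp. 635–648.

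[9] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, *The minimization of semicontinuous functions: Mollifier subgradients*, SIAM J. Control Optim., 33 (1995), pp. 149–167.

[10] W. Huyer and A. Neumaier, *A new exact penalty function*, SIAM J. Optim., 13 (2003), pp. 1141–1158.

[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, arXiv:2302.08300, 2023.

[12] G. Kornowski, *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837, 2026.

[13] N. Nguyen, A. Valette, and G. Valette, *Inner Lipschitz approximation in o-minimal structures*, arXiv:2603.06443, 2026.

[14] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., 71 (1965), pp. 619–622.

[15] J. C. Oxtoby, *Measure and Category*, 2nd ed., Springer, New York, 1980.

[16] S. Schechtman, *The gradient's limit of a definable family of functions admits a variational stratification*, arXiv:2402.08272, 2024.

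[17] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci., 12 (2002), pp. 553–583.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, UK, 1998.

[19] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math., 85 (1994), pp. 19–56.
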